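# An Optimal Reduction and a Characterization of Learnability for Constrained Contextual Bandits with Adversarial Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

Realizability-based algorithms for constrained contextual bandits ($\mathsf{CCB}$) with adversarial contexts assume an online regression oracle. We determine what can be learned without one. For every class of reward and cost functions, any number $m$ of constraints, and no Slater condition, we give a necessary and sufficient condition for sublinear regret and cumulative constraint violation. We also determine how much harder a constrained problem can be than its Lagrangian relaxations. If every relaxation with a fixed multiplier has regret $O(\sqrt T)$, a black-box reduction achieves regret and violation $\tilde O(T^{2/3})$ for $m=1$ and $\tilde O(T^{3/4})$ for every $m\ge2$. No algorithm can improve either exponent, even with known costs, Slater's condition and an oblivious adversary. We obtain matching exponents for all slower polynomial rates as well.

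## 1 Introduction

In a constrained contextual bandit, a learner sees a context, pulls an arm, and observes a random reward and random costs. It must earn almost as much as a feasible benchmark policy while keeping its cumulative constraint violation ($\mathsf{CCV}$) small. The model covers advertising under budgets and treatment assignment with scarce resources. Most work on it assumes i.i.d. contexts (Badanidiyuru et al., 2014; Slivkins et al., 2023; Guo and Liu, 2024).

Sarkar and Sinha (2026) let an adversary choose the contexts. They charge a queue-dependent price for the cost and pass the resulting surrogate reward to $\mathsf{SquareCB}$ (Foster and Rakhlin, 2020). Against a benchmark that is feasible in expectation at each round, they obtain regret and $\mathsf{CCV}$ of order $\sqrt K\,T^{3/4}U_T^{1/4}$. Here $K$ is the number of arms and $U_T$ is the error of an online regression oracle. Pandit et al. (2026) obtain order $\sqrt{KTU_T}$ under Slater's condition with a constant margin.

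These results suggest that a constrained problem is an unconstrained one with the right price on its costs. However, a regression oracle serves all prices at once, so assuming one hides any difference between the two. This leaves two basic questions. Which constrained problems can be learned at all? And if the unconstrained problem is easy at every price, how hard can the constrained problem be? We answer both.

- **Learnability.** A problem is learnable if and only if averaging the reward–cost tables that the adversary can keep unpredictable never puts the averaged benchmark out of reach. An associated dimension determines the required horizon up to polynomial factors.
- **An optimal reduction.** Suppose that $n$ rounds suffice for average regret $\varepsilon$ at each fixed price. Then $\tilde O(n\,\varepsilon^{-\min\{m,2\}})$ rounds suffice under $m$ constraints, and this overhead is necessary. In particular, the form $T^{3/4}U^{1/4}$ found by Sarkar and Sinha is the true worst-case rate for $m\ge2$ when every fixed price admits regret $\sqrt{UT}$.
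- **The role of regression.** On some classes the optimal rate is $\tilde O(T^{3/4})$, while $\sqrt{TU_T}=\Omega(T^{(m+1)/(m+2)})$ for every oracle. In a basic two-armed model, an unknown consumption must be learned, whereas an unknown replenishment need not be.

The change at $m=2$ comes from the range of a random walk. The adversary hides a separate learning problem at each price on an $\varepsilon$-grid. It moves the price as a martingale, so the learner cannot profit by saving now and spending later. Such a walk stays bounded for about $\varepsilon^{-2}$ steps. In that time it visits about $\varepsilon^{-1}$ points on a line, and nearly $\varepsilon^{-2}$ points in any higher dimension.

Theorem 7 states the results. Appendix A compares them with earlier work and credits the techniques we use.

## 2 Problem Formulation

There are $K\ge2$ arms, $m\ge1$ constraints and an arbitrary context set $\mathcal X$. The game lasts at most $T$ rounds. In round $t$ the environment, knowing the past, either ends the game or reveals a context $x_t$ and privately draws an outcome in $[-1,1]^{m+1}$ for each arm. The learner draws $a_t$ from a distribution $p_t\in\Delta_K$ determined by what it has seen. It observes only that arm's reward $y_{t,0}$ and costs $y_{t,1},\dots,y_{t,m}$. We assume measurability throughout.

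### 2.1 Offline Benchmark and Realizability

**Definition 1 (Table).** A *table* is a point $\theta=(v,f,g_1,\dots,g_m)\in[-1,1]^D$, where $D=1+K(m+1)$. It lists a benchmark value $v$, mean rewards $f(a)$ and mean costs $g_i(a)$. It is *attainable* if some $p\in\Delta_K$ satisfies $\langle f,p\rangle\ge v$ and $\langle g_i,p\rangle\le0$ for all $i$. A *model* maps each context to an attainable table.

**Assumption 2 (Realizability).** The learner knows a nonempty class $\mathcal M$ of models. The environment fixes some $M\in\mathcal M$. Conditionally on the past and on $x_t$, the outcomes have the means listed in $M(x_t)$.

The setting of Sarkar and Sinha has $m=1$ and $(f,g)\in\mathcal F\times\mathcal G$, with
$$v=\max\{\langle f,p\rangle:p\in\Delta_K,\ \langle g,p\rangle\le0\}$$
at each context. Keeping $v$ as a separate entry also allows weaker benchmarks, such as a feasible policy from a given policy class.

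### 2.2 Performance Metrics

Let $v_t$ be the benchmark value at $x_t$. Summing over the rounds played, set
$$\mathsf{Regret}=\sum_t(v_t-y_{t,0}),\qquad \mathsf{CCV}_i=\sum_t y_{t,i}.$$
The minimax value is
$$V_T=\inf_{\text{policy}}\ \sup_{\text{environment}}\ \max\{\mathbb E\,\mathsf{Regret},\ \mathbb E\,\mathsf{CCV}_1,\dots,\mathbb E\,\mathsf{CCV}_m\}.$$
We call $\mathcal M$ *learnable* if $V_T=o(T)$. The lower bounds in Theorem 7(b) and (d) use oblivious environments that never stop early. Hence neither adaptivity nor early stopping affects which classes are learnable.

### 2.3 Fixed-Price Problems

For a probability vector $w=(w_0,\dots,w_m)$, define the *surrogate reward* and the *priced loss*
$$L_w(\theta,a)=w_0f(a)-\sum_{i=1}^m w_ig_i(a),\qquad \ell_w(\theta,a)=w_0v-L_w(\theta,a)\in[-2,2].$$
The priced loss is linear in $\theta$. Moving $\theta$ by $\alpha$ in sup norm changes it by at most $2\alpha$. We write $\ell_w(\theta,p)$ for its mean under $a\sim p$.

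The *Lagrangian relaxation at $w$* is the ordinary contextual bandit with reward $w_0y_{t,0}-\sum_iw_iy_{t,i}$. Its regret is measured against the best arm at each context. The *priced regret* is $\mathbb E\sum_t\ell_w(M(x_t),a_t)$, and $P_T(w)$ denotes its minimax value. Priced regret is a convex combination of expected regret and expected violations, so
$$P_T(w)\le V_T.\tag{1}$$

**Lemma 3.** A table $\theta$ is attainable if and only if $\min_a\ell_w(\theta,a)\le0$ for every $w$.

*Proof.* Attainability says that $\min_p\max_w\ell_w(\theta,p)\le0$. Exchange the minimum and the maximum. ∎

Thus $w_0v\le\max_aL_w(\theta,a)$ for every attainable table. **A policy's priced regret is therefore at most its ordinary regret in the Lagrangian relaxation.**

### 2.4 Online Regression Oracles

We use oracles only for comparison. An oracle for a class $\mathcal H$ receives at most $T$ adaptively chosen examples $z_t$. Their labels lie in $[-1,1]$ and have conditional means $h(z_t)$ for some $h\in\mathcal H$. Before each example the oracle publishes a predictor $\hat h_t$. It has error $U_T$ if it always ensures $\mathbb E\sum_t(\hat h_t(z_t)-h(z_t))^2\le U_T$.

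## 3 Preliminaries

An *$\alpha$-tree of depth $d$* for $\mathcal M$ is a finite rooted tree with all leaves at depth $d$. Each internal node carries a context and each edge carries a table. Every root-to-leaf path $(x_1,\theta_1),\dots,(x_d,\theta_d)$ must be realized by some $M\in\mathcal M$, meaning that $\|M(x_j)-\theta_j\|_\infty\le\alpha$ for all $j$.

**Definition 4 (Shattered set).** A finite nonempty set $S$ of tables is *shattered* if, for all $d$ and all $\alpha>0$, there is an $\alpha$-tree of depth $d$ in which the labels leaving each internal node are exactly the elements of $S$.

**Definition 5 (Dimension).** A tree is *$(w,\varepsilon)$-hard* if, at every internal node, some convex combination $\bar\theta$ of the outgoing labels satisfies $\ell_w(\bar\theta,a)\ge\varepsilon$ for all arms $a$. For $\varepsilon\in(0,1]$, put
$$\alpha_\varepsilon=\frac{\varepsilon^2}{256(m+1)}.$$
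Then $\dim_\varepsilon(\mathcal M)$ is the supremum, over all $w$, of the depths of $(w,\varepsilon)$-hard $\alpha_\varepsilon$-trees.

We need one result on bandits with expert advice. Suppose that rewards in $[0,1]$ and the advice of $E$ experts are chosen adaptively, one expert is uniform, and $\ln(E/\zeta)\le Kn$. With probability at least $1-\zeta$, Exp4.P has regret at most $6\sqrt{Kn\ln(E/\zeta)}$ to the best expert over $n$ rounds (Beygelzimer et al., 2011).

**Lemma 6.** Consider at most $n$ rounds, with rewards in $[-1,1]$ whose conditional means are $L_t(a)$. Let $E$ experts give advice $p^e_t\in\Delta_K$ before the rewards are drawn. For an absolute constant $C$, some policy satisfies
$$\mathbb E\max_e\sum_t\big(\langle L_t,p_t^e\rangle-L_t(a_t)\big)\le C\sqrt{Kn\ln(2En)}.$$

*Proof.* Rescale the rewards, pad the game with zero rewards, add a uniform expert, and take $\zeta=1/(2n)$. If the condition on $\zeta$ fails, the claim is trivial. By Azuma's inequality and a union bound, replacing realized rewards by their means costs $O(\sqrt{n\ln(2E)})$ in expectation. ∎

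## 4 Reduction to Fixed Prices via a Regret Decomposition Inequality

Let $\kappa=\min\{m,2\}$. Fix $\varepsilon\in(0,1/8]$ and an integer $n\ge1/\varepsilon$. We assume:

> **(H)** For every $w$, a policy $\mathcal A_w$ has priced regret at most $R:=\varepsilon n$ in every environment lasting at most $n$ rounds.

Let $\Lambda=\ln(m/\varepsilon)$ and suppose that $T\ge4n\Lambda\varepsilon^{-\kappa}$. Define
$$\rho=\frac{\varepsilon^2T}{\Lambda},\qquad \eta=\frac\varepsilon\rho,\qquad \Phi(q)=\frac\rho m e^{\eta q}.$$
These parameters satisfy
$$\Lambda\ge2,\qquad 1\le R\le\frac{\varepsilon T}2,\qquad 4R\varepsilon^{1-\kappa}\le\rho\le\varepsilon T,\qquad \eta\le\eta R\le\frac\varepsilon4.\tag{2}$$

As in Sarkar and Sinha's scheme, a queue $Q_i$ suggests the price $\Phi'(Q_i)$. Our base policies cannot follow a moving price, so we keep several *runs*, each with a frozen price. We return to an old run whenever its price is close enough. A run is *live* until it has played $n$ rounds.

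**Algorithm 1: Constrained contextual bandits from fixed-price policies**

Set $Q(0)=0\in\mathbb R^m$. In each round $t$:

1. If some live run has its anchor within sup distance $\rho$ of $Q(t-1)$, select such a run and set $o_t=0$.
2. Otherwise set $o_t=1$ and open and select a new run. Its anchor is $Q(t-1)$ and its prices are $\lambda_i=\Phi'(Q_i(t-1))$. It uses a fresh copy of $\mathcal A_w$ with $w=(1,\lambda)/(1+\|\lambda\|_1)$.
3. Give $x_t$ to the selected run, play its arm, and return the outcome to it.
4. Update $Q_i(t)=\big(Q_i(t-1)+y_{t,i}-3\varepsilon-2Ro_t\big)_+$ for each $i$.

**Derivation.** Let $\bar\lambda_t$ be the price vector of the selected run. Fix $i$ and abbreviate
$$q=Q_i(t-1),\qquad \lambda=\Phi'(q),\qquad u=y_{t,i}-3\varepsilon-2Ro_t.$$
By (2), we have $|u|\le2+2Ro_t$ and $|\eta u|\le1$. Also
$$\eta u^2\le\eta(4+8R^2o_t)\le\varepsilon+Ro_t.$$
Since $e^z\le1+z+z^2$ for $|z|\le1$,
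$$\Phi(q+u)-\Phi(q)\le\lambda(u+\eta u^2)\le\lambda(y_{t,i}-2\varepsilon-Ro_t).$$

The selection rule gives $|\bar\lambda_{t,i}-\lambda|\le(e^\varepsilon-1)\lambda\le2\varepsilon\lambda$, and $\bar\lambda_{t,i}=\lambda$ when $o_t=1$. So the last expression is at most $\bar\lambda_{t,i}(y_{t,i}-Ro_t)$. Taking the positive part in step 4 raises $\Phi$ by at most $\Phi'(0)|u|=\varepsilon|u|/m$.

With $\Psi(t)=\sum_i\Phi(Q_i(t))$, summing over $i$ gives
$$\Psi(t)-\Psi(t-1)\le\sum_{i=1}^m\bar\lambda_{t,i}y_{t,i}-R\|\bar\lambda_t\|_1o_t+2\varepsilon+Ro_t.\tag{3}$$

### 4.1 Bounding the Priced Regret of the Runs

Let $\tau$ be a stopping time no later than the end of the game. Condition on the history at the moment a run is opened, which fixes its $w$. The true environment, the queues and the other runs together form a legal environment for this run. After each of the run's rounds, they either produce its next context or reach time $\tau$ and stop.

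Apply (H), multiply by $1+\|\lambda\|_1$, and sum over the runs:
$$\mathbb E\sum_{t\le\tau}\Big(v_t-y_{t,0}+\sum_i\bar\lambda_{t,i}y_{t,i}\Big)\le R\,\mathbb E\sum_{t\le\tau}(1+\|\bar\lambda_t\|_1)o_t.$$
Let $N$ be the number of runs in the whole game. Adding (3) over $t\le\tau$ cancels every term that involves a price. Since $\Psi(0)=\rho\le\varepsilon T$, we obtain the **regret decomposition inequality**
$$\mathbb E\,\Psi(\tau)+\mathbb E\,\mathsf{Regret}_\tau\le3\varepsilon T+2R\,\mathbb EN,\tag{4}$$
where $\mathsf{Regret}_\tau$ is the regret up to time $\tau$.

### 4.2 Bounding the Number of Runs

At most $T/n$ runs finish. Let $N'$ runs be live at the end. Each was live when the later ones were opened, so their anchors are pairwise more than $\rho$ apart.

The queue passes through all these anchors, and its path has length at most $2T+2RN$ in sup norm. Hence
$$N\le\frac Tn+1+\frac{2T+2RN}{\rho}.$$
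By (2), $2R/\rho\le1/2$. Rearranging and using (2) again gives
$$RN\le2\varepsilon T+2R+\frac{4RT}\rho\le3\varepsilon T+\varepsilon^{\kappa-1}T.\tag{5}$$

Let $Q^*=\max_{t,i}Q_i(t)$. For $m=1$ the anchors lie in $[0,Q^*]$, so $N'\le1+Q^*/\rho$. This gives
$$RN\le\varepsilon T+R+Q^*/4\qquad(m=1).\tag{6}$$

## 5 Performance Bounds and Learnability

For the last part of the theorem, take any $\mathcal H\subseteq[0,1]^{\mathcal X}$. We define two classes with one constraint and two arms, *rest* with reward $0$ and *work* with reward $1$. Each has one model for each $h\in\mathcal H$, and its benchmark is the best feasible mixture.

| Class | Mean cost of rest | Mean cost of work | Benchmark $v$ |
|---|---|---|---|
| $\mathcal C(\mathcal H)$: unknown consumption | $-1$ | $h(x)$ | $1/(1+h(x))$ |
| $\mathcal R(\mathcal H)$: unknown replenishment | $-h(x)$ | $1$ | $h(x)/(1+h(x))$ |

**Theorem 7.** Let $\kappa=\min\{m,2\}$. The following hold under Assumption 2.

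**(a) Reduction.** Under (H), for every $T\ge4n\ln(m/\varepsilon)\,\varepsilon^{-\kappa}$, Algorithm 1 satisfies
$$\mathbb E\,\mathsf{Regret}\le11\varepsilon T,\qquad \mathbb E\,\mathsf{CCV}_i\le15\varepsilon T\quad\text{for all }i.$$
Consequently, let $U\ge1$, $r\ge2$ and $T\ge2$. If $\sup_wP_n(w)=O(U^{1/r}n^{1-1/r})$ for $n\le T$, then
$$V_T=O\Big(T\Big(\frac{U\ln(mT)}T\Big)^{1/(r+\kappa)}\Big).$$

**(b) Optimality.** For all $m\ge1$, $U\ge1$ and $r\ge2$, there is a class with $2m+2$ arms, known mean costs and Slater margin $1/m$ that has the following two properties. Every Lagrangian relaxation has ordinary regret at most $22\,U^{1/r}n^{1-1/r}$ for every $n$. Yet for all $T\ge C_rU$,
$$V_T\ge c_r\,T\Big(\frac UT\Big)^{1/(r+\kappa)},$$
with $U/(T\ln T)$ in place of $U/T$ when $m=2$. The positive constants $c_r,C_r$ depend only on $r$.

**(c) Characterization.** For every class $\mathcal M$, the following are equivalent.

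1. $\mathcal M$ is learnable.
2. $P_T(w)=o(T)$ for each fixed $w$.
3. $\dim_\varepsilon(\mathcal M)<\infty$ for every $\varepsilon\in(0,1]$.
4. Every table in the convex hull of a shattered set is attainable.

In condition 4 it suffices to check sets of at most $K$ tables.

**(d) Required horizon.** Let $\varepsilon\le1/16$ and $d=\dim_\varepsilon(\mathcal M)$. Then $V_T\ge\varepsilon T/2$ for all $T\le d$. If $d$ is finite, then $V_T\le30\varepsilon T$ for all $T\ge T_0$, where
$$T_0=\tilde O\big(K^2m(d+1)\,\varepsilon^{-2-\kappa}\big).$$
The exponent $2+\kappa$ cannot be lowered.

**(e) Regression and cancellation.**

1. Fix $m$ and take the class in (b) with $U=1$ and $r=2$, so that $V_T=\tilde O(T^{3/4})$. Every oracle for its rewards has $U_T=\Omega(T^{m/(m+2)})$. Moreover, every policy has an environment in which
$$\mathbb E\,\mathsf{Regret}+\mathbb E\sum_{t,i}\langle g_i(x_t),p_t\rangle_+=\Omega\big(T^{(m+1)/(m+2)}\big).$$
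2. $\mathcal C(\mathcal H)$ is learnable if and only if $\mathcal H$ has oracles with $U_T=o(T)$. In contrast, $\mathcal R(\mathcal H)$ is learnable for every $\mathcal H$.

**Corollary 8.** Among classes whose Lagrangian relaxations all have regret $O(\sqrt{Un})$, the worst-case constrained rate for $T\ge CU$ is
$$\tilde\Theta(T^{2/3}U^{1/3})\ \text{ for }m=1,\qquad \tilde\Theta(T^{3/4}U^{1/4})\ \text{ for }m\ge2.$$

This is the case $r=2$ of (a) and (b).

Part (c) also covers unconstrained bandits, by taking $g\equiv0$ and $v=\max_af(a)$. A mixture of such tables with positive weights is attainable exactly when they share an optimal arm. So an unconstrained class is learnable if and only if every shattered set has a common optimal arm.

We prove (a) here and the other parts in Appendices B–E.

**Proof of Theorem 7(a).** By (5), $RN\le2T$. Also $\mathsf{Regret}_\tau\ge-2T$. So (4) gives $\mathbb E\Psi(\tau)\le7T$ for every stopping time.

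Stop when some queue first reaches $q$, or at the end of the game if none does. Then
$$\Pr(Q^*\ge q)\le\frac{7T}{\Phi(q)}=\frac{7m\Lambda}{\varepsilon^2}e^{-\eta q}.$$
Integrating and using $\Lambda\ge2$,
$$\mathbb EQ^*\le\frac{1+\ln(7m\Lambda/\varepsilon^2)}\eta\le\frac{4\Lambda}\eta=4\varepsilon T.$$

It follows that $R\,\mathbb EN\le4\varepsilon T$, by (5) if $m\ge2$ and by (6) if $m=1$. Since $\Psi\ge0$, inequality (4) gives $\mathbb E\,\mathsf{Regret}\le11\varepsilon T$. The queue update gives $\mathsf{CCV}_i\le Q^*+3\varepsilon T+2RN$, whose expectation is at most $15\varepsilon T$.

For the second claim, absorb the constant into $U$ and take
$$\varepsilon=\big(8U\ln(mT)/T\big)^{1/(r+\kappa)},\qquad n=\lceil U\varepsilon^{-r}\rceil.$$
If $\varepsilon>1/8$, the trivial bound $V_T\le2T$ suffices. Otherwise $1/\varepsilon\le n\le2U\varepsilon^{-r}$ and $\Lambda\le\ln(mT)$. Hence $T\ge4n\Lambda\varepsilon^{-\kappa}$, (H) holds, and the first claim applies. ∎

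## 6 Conclusion

With adversarial contexts, a constrained problem is learnable exactly when each of its fixed-price problems is. The constraints multiply the required horizon by at most $\tilde O(\varepsilon^{-\min\{m,2\}})$, and this is tight up to logarithms.

Two limitations remain. The bounds in (d) differ by polynomial factors, so they do not determine the exact rate of each individual class. Also, Algorithm 1 is efficient given its base policies, but the general base policy of Appendix C is not.

## Appendix A Related Works

**Constrained bandits and Lyapunov methods.** Primal–dual algorithms use a learner that copes with changing multipliers, typically through adversarial guarantees or a regression oracle (Slivkins et al., 2023; Bernasconi et al., 2024). Our base policies need only handle one fixed multiplier. The exponential potential and the form of (4) follow Sinha and Vaze (2024) and Sarkar and Sinha (2026). Yu et al. (2026) remove Slater's condition in online convex optimization by regularizing the dual update. The downward drift of our queues plays a similar role.

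**Fixed-price oracles.** Making about $\varepsilon^{-2}\log m$ calls to a fixed-weight oracle is classical in offline optimization (Plotkin et al., 1995). A similar scheme is used in constrained reinforcement learning (Miryoosefi et al., 2019). Part (a) with $m\ge2$ is an online counterpart. The offline lower bound of Klein and Young (2015) needs $m$ to grow with $1/\varepsilon$. Part (b) is information-theoretic and needs only two constraints. Its hidden martingale recalls Aumann and Maschler (1995), and the range of random walk goes back to Dvoretzky and Erdős (1951).

**Learnability.** Our trees extend those of Littlestone (1988). For a fixed $w$, Definition 5 is close to the sequential minimax dimension of Raman et al. (2025), which concerns supervised learning with full information. The experts in Appendix C follow Ben-David et al. (2009), whose construction was used with bandit feedback by Daniely and Helbertal (2013). Condition 4 applies the criterion of Blackwell (1956) to each shattered set. Mannor et al. (2009) used approachability for long-term constraints without contexts. Appendix E combines the two-point randomization of Foster (1999) with level-set boosting in the spirit of Globus-Harris et al. (2023).

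### A.1 Comparison with Related Works

All rows concern adversarial contexts and a benchmark feasible at each round.

| Work | Assumption | Regret and $\mathsf{CCV}$ |
|---|---|---|
| Sarkar and Sinha (2026) | Regression oracle, $m=1$ | $O(\sqrt K\,T^{3/4}U_T^{1/4})$ |
| Pandit et al. (2026) | Oracle, constant Slater margin, $m=1$ | $O(\sqrt{KTU_T})$ |
| Corollary 8 | Regret $\sqrt{Un}$ at each price, $m=1$ | $\tilde\Theta(T^{2/3}U^{1/3})$ |
| Corollary 8 | Regret $\sqrt{Un}$ at each price, $m\ge2$ | $\tilde\Theta(T^{3/4}U^{1/4})$ |
| Theorem 7(c) | Arbitrary class | $o(T)$ if and only if condition 4 holds |

Our hypothesis is weaker than having oracles, since oracles and $\mathsf{SquareCB}$ provide it with $U=O(KU_T)$. When a fast oracle exists and Slater's condition holds, the bound of Pandit et al. is better than that of our reduction. It also forbids cancellation between rounds.

Part (e) shows what this approach can lose. For large $m$, any bound of the form $\sqrt{TU_T}$ and any cancellation-free guarantee can be nearly linear on a class where Algorithm 1 achieves $\tilde O(T^{3/4})$.

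## Appendix B Optimality of the Reduction

We prove Theorem 7(b) and (e)(1).

**The class.** A context is a triple $x=(\delta,\mu,j)$ with
$$\delta\in\{2^{-5},2^{-6},\dots\},\qquad \mu\in[0,1]^m\cap(2\delta\mathbb Z)^m,\qquad 1\le j\le J_\delta:=\lceil U\delta^{2-r}\rceil.$$
There is one model for each function $\sigma:\mathcal X\to\{\pm1\}$. The arms are of two kinds.

- A *trading arm* $(i,\pm)$ has mean reward $\pm\mu_i$ and mean cost vector $\pm e_i$.
- A *guessing arm* $b\in\{\pm1\}$ has mean reward $b\,\sigma(x)\delta$ and mean cost zero.

Set $v=\delta$. For every arm $a$,
$$v-f(a)+\langle\mu,g(a)\rangle\ \ge\ \delta\cdot\mathbf 1\{a\text{ is not the guess }\sigma(x)\}.\tag{7}$$
Indeed, the left side is $\delta$ for a trade, $0$ for the right guess and $2\delta$ for the wrong guess. In particular, $v$ is the best feasible reward. The uniform mixture of the arms $(i,-)$ has every cost equal to $-1/m$, which is the Slater margin.

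### B.1 Every Relaxation Is Easy

Fix $w$. The best trading arm has the known surrogate reward $\max_i|w_0\mu_i-w_i|$. The right guess has surrogate reward $\gamma:=w_0\delta$.

Call a context *critical* if $\max_i|w_0\mu_i-w_i|<\gamma$. The grid spacing is $2\delta$, so at most one $\mu$ is critical at each scale.

At a noncritical context, play the best trading arm, which has zero regret. At a critical context, multiply each earlier surrogate outcome there by the guess that produced it, and guess the sign of the sum. These products lie in $[-1,1]$ and have conditional mean $\sigma(x)\gamma$. By the Azuma–Hoeffding inequality, the total regret at this context is at most
$$2\gamma\sum_{k\ge0}e^{-k\gamma^2/2}\le\frac5\gamma.$$

Let $\gamma_0=(U/n)^{1/r}$. Scales with $\gamma\le\gamma_0$ contribute at most $2\gamma_0n$ in total. Every other scale has at most $J_\delta\le2U\gamma^{2-r}$ critical contexts. Summing over these dyadic scales gives at most $20U\gamma_0^{1-r}$. The regret is therefore at most $22\,U^{1/r}n^{1-1/r}$.

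### B.2 The Constrained Problem Is Hard

**The prices.** Fix a scale $\delta$ and put
$$s=\min\{m,3\},\qquad H=(16\delta)^{-2},\qquad \Gamma=1+2\sum_{k=1}^Hk^{-s/2},\qquad B=\Big\lceil\frac H{4\Gamma}\Big\rceil.$$
Start the first $s$ coordinates of $\mu$ at $1/2$ and keep the others at $0$. For $H$ steps, add independent uniform increments $\pm2\delta$ to the first $s$ coordinates. Freeze the walk if one of them reaches $0$ or $1$, which requires a net displacement of $4\sqrt H$ steps. By Lemma 11, the walk visits at least $B$ distinct points with probability at least $1/2$.

For $b\le B$, let $\nu_b$ be the position of the walk when it first reaches its $b$-th distinct point. If this does not happen, let $\nu_b$ be its final position. By optional stopping, $\nu_1,\dots,\nu_B$ is a nonnegative martingale with $\mathbb E\|\nu_B\|_1=s/2$.

**The environment.** Draw the signs uniformly and independently. For $b=1,\dots,B$ in order, present each of the $J_\delta$ contexts $(\delta,\nu_b,j)$ exactly $1/(4\delta^2)$ times. This takes
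$$T_\delta=\frac{BJ_\delta}{4\delta^2}$$
rounds. For $T\ge T_\delta$, fill the remaining rounds with the last context. All outcome coordinates are independent signs with the prescribed means.

**The signs are hard to guess.** Condition on a walk for which the $\nu_b$ are distinct. Fix a presented context $x$ and the signs of all other contexts. The two laws of the first $T_\delta$ rounds under $\sigma(x)=\pm1$ have relative entropy at most
$$\frac1{4\delta^2}\cdot\delta\ln\frac{1+\delta}{1-\delta}\le\frac34.$$
By Pinsker's inequality their total variation distance is below $2/3$. So in each of these rounds the learner misses the right guess with probability at least $1/6$.

Let $\mu_t$ be the price in $x_t$, and let $c_t$ be the mean cost vector of $a_t$. By (7),
$$\mathbb E\Big[\mathsf{Regret}+\sum_t\langle\mu_t,c_t\rangle\Big]\ge\frac{\delta T_\delta}{12}.\tag{8}$$

**Trading across rounds does not help.** If round $t$ lies in block $b$, then $c_t$ depends only on $\nu_1,\dots,\nu_b$ and on randomness independent of the walk. The martingale property gives
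$$\mathbb E\langle\mu_t,c_t\rangle=\mathbb E\langle\nu_B,c_t\rangle.$$
This also holds in the filler rounds, where $\mu_t=\nu_B$.

Suppose the policy has expected regret and violations at most $V$ in every environment. Fixing the walk and the signs gives a legal oblivious environment. Since $\nu_B\ge0$, the left side of (8) equals
$$\mathbb E\Big[\mathsf{Regret}+\sum_i\nu_{B,i}\,\mathsf{CCV}_i\Big]\le V(1+s/2).$$
Hence $V_T\ge\delta T_\delta/30$ whenever $T\ge T_\delta$.

**Choosing the scale.** For $s=1,2,3$, the quantity $\Gamma$ is of order $\sqrt H$, $\ln H$ and $1$, respectively. So $T_\delta$ is of order
$$U\delta^{-r-1},\qquad \frac{U\delta^{-r-2}}{\ln(1/\delta)},\qquad U\delta^{-r-2}.$$
For $T\ge C_rU$, choose the smallest scale with $T_\delta\le T$. Halving $\delta$ multiplies $T_\delta$ by at most a constant depending on $r$, so $T_\delta=\Omega_r(T)$. Solving $T_\delta\le T$ for $\delta$, and using $\ln(1/\delta)\le\ln T$ when $s=2$, proves (b). ∎

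### B.3 Regression and Cancellation-Free Bounds

Take $U=1$ and $r=2$, and treat $m$ as a constant. Draw uniform signs and present *every* context of scale $\delta$ exactly $1/(4\delta^2)$ times. This takes $T'=\Theta(\delta^{-m-2})$ rounds. Choose $\delta$ so that $T'\le T$ and $T'=\Omega(T)$, and pad as before.

The testing bound of Section B.2 applies to each of the first $T'$ rounds. Since $\mu_t\in[0,1]^m$, inequality (7) gives
$$\mathbb E\,\mathsf{Regret}+\mathbb E\sum_{t,i}\langle g_i(x_t),p_t\rangle_+\ge\frac{\delta T'}6.$$

Next, feed an oracle the same contexts with the guessing arm $+1$. In each round its prediction fails to have the sign $\sigma(x_t)$ with probability at least $1/6$. Hence $U_T\ge\delta^2T'/6$. Substituting $\delta=\Theta(T^{-1/(m+2)})$ proves (e)(1). ∎

## Appendix C Bounds in Terms of the Dimension

**Lemma 9.** If $T\le\dim_\varepsilon(\mathcal M)$, then $P_T(w)\ge\varepsilon T/2$ for some $w$.

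*Proof.* Write $\alpha=\alpha_\varepsilon$ and take a $(w,\varepsilon)$-hard $\alpha$-tree of depth $T$. Draw a path $(x_t,\theta_t)_{t\le T}$, choosing each edge with the weights that witness hardness at its node. The environment uses a model realizing this path and presents its contexts. Outcome coordinates are independent signs. Let $\mathbb P$ be the joint law of the path and the interaction.

The outcomes may leak information about later edges. To bound this effect, let $\mathbb P'$ be the law obtained when the outcome means in round $t$ are read from $(1-\alpha)\theta_t$ instead. Corresponding means $u,u'$ satisfy $|u-u'|\le2\alpha$ and $1-u'^2\ge\alpha$. The relative entropy between the two sign distributions is at most
$$\frac{(u-u')^2}{1-u'^2}\le4\alpha.$$
By the chain rule,
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P')\le4\alpha(m+1)T=\varepsilon^2T/64.$$

Under $\mathbb P'$, the label $\theta_t$ keeps its node distribution given the earlier edges, the observed history and $a_t$. So the increments of
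$$Z=\sum_t\big(\varepsilon-\ell_w(\theta_t,a_t)\big)$$
have nonpositive conditional means and lie in an interval of length $4$. Hoeffding's lemma gives $\ln\mathbb E'e^{\xi Z}\le2\xi^2T$ for $\xi>0$. The Donsker–Varadhan inequality with $\xi=\varepsilon/8$ then gives
$$\mathbb EZ\le\frac{\mathrm{KL}(\mathbb P\,\|\,\mathbb P')}\xi+2\xi T\le\frac{3\varepsilon T}8.$$
The priced regret under the true tables is thus at least $5\varepsilon T/8-2\alpha T\ge\varepsilon T/2$. ∎

**Lemma 10.** Fix $w$, $\varepsilon>0$ and $\alpha\in(0,1]$. If every $(w,\varepsilon)$-hard $\alpha$-tree has depth at most $d$, then
$$P_n(w)\le(\varepsilon+2\alpha)n+2d+O\Big(\sqrt{KDn(d+1)\ln(2n/\alpha)}\Big).$$

*Proof.* Let $\mathcal N$ be an $\alpha$-net of $[-1,1]^D$ in sup norm, of size at most $(2/\alpha)^D$. For $\mathcal V\subseteq\mathcal M$, let $d(\mathcal V)$ be the largest depth of a $(w,\varepsilon)$-hard $\alpha$-tree for $\mathcal V$, with $d(\emptyset)=-1$. Define
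$$\mathcal V_{x,\theta}=\{M\in\mathcal V:\|M(x)-\theta\|_\infty\le\alpha\},\qquad S(\mathcal V,x)=\{\theta\in\mathcal N:d(\mathcal V_{x,\theta})=d(\mathcal V)\}.$$

Let $\mathcal V$ be nonempty. No convex combination of $S(\mathcal V,x)$ has priced loss at least $\varepsilon$ on every arm. Otherwise we could attach deepest trees for the classes $\mathcal V_{x,\theta}$ below a root labelled $x$, and obtain depth $d(\mathcal V)+1$. By the minimax theorem, there is $p(\mathcal V,x)\in\Delta_K$ with
$$\ell_w\big(\theta,p(\mathcal V,x)\big)\le\varepsilon\qquad\text{for all }\theta\in S(\mathcal V,x).\tag{9}$$
If $\mathcal V$ or $S(\mathcal V,x)$ is empty, let $p(\mathcal V,x)$ be uniform.

An *expert* is a list of at most $d$ pairs $(t,\theta)\in[n]\times\mathcal N$ with distinct rounds. It starts from $\mathcal V=\mathcal M$ and advises $p(\mathcal V,x_t)$. After a listed round it replaces $\mathcal V$ by $\mathcal V_{x_t,\theta}$. There are at most $(1+n|\mathcal N|)^d$ experts, and their advice depends only on the contexts seen so far.

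Fix the true model $M$ and any context sequence. Let $\theta_t\in\mathcal N$ be a point nearest to $M(x_t)$. Build a list by including $(t,\theta_t)$ whenever $\theta_t\notin S(\mathcal V,x_t)$. Each inclusion keeps $M$ in $\mathcal V$ and strictly lowers $d(\mathcal V)$, so there are at most $d$ of them. In all other rounds, (9) bounds this expert's priced loss by $\varepsilon+2\alpha$.

Thus on every context sequence some expert has total priced loss at most $(\varepsilon+2\alpha)n+2d$. Apply Lemma 6 to the observed surrogate rewards. The unobserved term $w_0v_t$ is the same for the learner and all experts, so it cancels in the comparison. ∎

**Proof of Theorem 7(d).** The lower bound is Lemma 9 together with (1).

By Lemma 10 with $\alpha=\alpha_\varepsilon$, some $n=\tilde O(KD(d+1)/\varepsilon^2)$ gives priced regret at most $2\varepsilon n$ for every $w$. Part (a), with $2\varepsilon$ in place of $\varepsilon$, gives the upper bound.

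For tightness, take the class of Appendix B with $U=1$ and $r=2$, and a $(w,\varepsilon)$-hard $\alpha_\varepsilon$-tree. Hardness for the best trading arm forces each node's context to be critical for $w$, with $\delta\ge\varepsilon-2\alpha_\varepsilon\ge\varepsilon/2$.

No context occurs twice on a path. Its first label determines its sign, after which the right guess has priced loss at most $2\alpha_\varepsilon<\varepsilon$ under every label. Each scale has at most one critical context, so $\dim_\varepsilon\le\log_2(2/\varepsilon)$.

By (b), for small $\varepsilon$ the bound $V_T\le30\varepsilon T$ still fails at a horizon $\tilde\Omega(\varepsilon^{-2-\kappa})$. ∎

## Appendix D Characterization of Learnability

We prove Theorem 7(c).

**1 ⇒ 3.** If $\dim_\varepsilon=\infty$, then Lemma 9 and (1) give $V_T\ge\varepsilon T/2$ for every $T$.

**3 ⇒ 4.** Suppose that $S$ is shattered and some $\bar\theta$ in its convex hull is not attainable. By Lemma 3, there are $w$ and $\varepsilon\in(0,1]$ with $\ell_w(\bar\theta,a)\ge\varepsilon$ for all $a$. The trees that shatter $S$ are then $(w,\varepsilon)$-hard, so $\dim_\varepsilon=\infty$.

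**4 ⇒ 2.** Suppose that for some $w$ and $\varepsilon\in(0,1]$ we have $P_n(w)>2\varepsilon n$ infinitely often. By Lemma 10, for each $\alpha\le\varepsilon/4$ there are $(w,\varepsilon)$-hard $\alpha$-trees of unbounded depth.

In a matrix game with $K$ columns, the row player has an optimal strategy supported on at most $K$ rows. So we can prune each node to at most $K$ edges and preserve hardness. Duplicate edges and their subtrees so that each node has exactly $K$. Then move every label to a nearest point of a finite $\alpha$-net. This gives $(w,\varepsilon/2)$-hard $2\alpha$-trees.

Colour each internal node by its $K$-tuple of labels. There are finitely many colours. By Lemma 12, some tuple $(\theta^\alpha_1,\dots,\theta^\alpha_K)$ labels every node in $2\alpha$-trees of unbounded depth. Let $q^\alpha\in\Delta_K$ be weights witnessing its hardness.

By compactness, the tuples and weights converge along a sequence $\alpha\to0$, say to $(\theta_1,\dots,\theta_K)$ and $q$. Relabel the trees by the limit tables and keep one edge for each distinct table. The tolerances tend to zero, so $\{\theta_1,\dots,\theta_K\}$ is shattered.

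The table $\sum_jq_j\theta_j$ has priced loss at least $\varepsilon/2$ on every arm. By Lemma 3 it is not attainable. So condition 4 fails for a set of at most $K$ tables.

**2 ⇒ 1.** Fix $\varepsilon\le1/8$ and a finite $\varepsilon/4$-net of the weight simplex in $\ell_1$. For some $n\ge1/\varepsilon$, every net point has a policy with priced regret at most $\varepsilon n/2$. Since $|\ell_w-\ell_{w'}|\le2\|w-w'\|_1$, these policies establish (H) for all $w$. Part (a) gives $\limsup_T V_T/T\le15\varepsilon$, and $\varepsilon$ was arbitrary. ∎

## Appendix E Consumption and Replenishment

We prove Theorem 7(e)(2).

**Replenishment need not be learned.** Every table in a set shattered by $\mathcal R(\mathcal H)$ has the form listed in Section 5 for some $h\in[0,1]$, because these tables form a closed set. Consider a mixture of them with mean parameter $\bar h$. Its best feasible reward is $\bar h/(1+\bar h)$. Its benchmark is the mean of $h/(1+h)$, which is no larger by concavity. So condition 4 holds.

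**Regression suffices for consumption.** Clip the oracle's predictions to $[0,1]$. Work with probability $1/(1+\hat h_t(x_t))\ge1/2$, and train the oracle on the rounds worked. The squared errors over all rounds then sum to at most $2U_T$ in expectation. The mean regret and mean cost of a round are each at most $|\hat h_t(x_t)-h(x_t)|$. By Cauchy–Schwarz, $V_T\le\sqrt{2TU_T}$.

**Regression is necessary for consumption.** Fix $\beta>0$ and an integer $J\ge1$. If $\mathcal C(\mathcal H)$ is learnable, then for some $n$ there is a policy with expected regret and violation at most $\beta n$ in games of at most $n$ rounds. Keep one copy of it for each level $u\in\{0,1/J,\dots,1\}$. Restart a copy after every $n$ of its rounds.

Given $x$, let $p_u$ be the probability that copy $u$ would work at $x$, and put
$$\phi_u=\frac1{1+u}\Big(p_u-\frac1{1+u}\Big)\in[-1,1].$$
Write $h=h(x)$. The copy's mean regret plus $1/(1+u)$ times its mean cost is
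$$\frac1{1+h}-p_u+\frac{p_u(1+h)-1}{1+u}=(h-u)\phi_u+\frac{(h-u)^2}{(1+u)^2(1+h)}.\tag{10}$$

Choose a distribution over levels as follows. If $\phi_0\ge0$, take $u=0$. Otherwise, if $\phi_1\le0$, take $u=1$. Otherwise $\phi$ changes sign between two adjacent levels, and we mix these so that $\mathbb E\phi_u=0$. In every case,
$$\mathbb E[(h-u)\phi_u]\ge-1/J\qquad\text{for all }h\in[0,1].$$

The oracle's prediction at $x$ is the mean of this distribution. When an example arrives, the oracle draws $u$ and plays one round with copy $u$. If that copy works, the label serves as its cost.

Each copy faces a legal environment. At most $T/n+J+1$ runs are started, and each contributes at most $2\beta n$ to the expected sum of (10). The last denominator in (10) is at most $8$. By Jensen's inequality,
$$\mathbb E\sum_t\big(\hat h_t(x_t)-h(x_t)\big)^2\le\frac{8T}J+16\beta T+16\beta n(J+1).$$
Since $\beta$ and $1/J$ can be arbitrarily small, the best achievable $U_T$ is $o(T)$. ∎

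## Appendix F Auxiliary Lemmas

**Lemma 11.** Let $W_k\in\mathbb Z^s$, with $s\le3$, have independent simple random walks from $0$ as its coordinates. Let $\Gamma=1+2\sum_{k=1}^Hk^{-s/2}$. With probability at least $1/2$, we have $\max_{k\le H}\|W_k\|_\infty<4\sqrt H$ and $W_0,\dots,W_{H-1}$ include at least $H/(4\Gamma)$ distinct points.

*Proof.* By Kolmogorov's inequality, the first event fails with probability at most $s/16\le3/16$.

Let $Y$ count the ordered pairs $(j,k)$ with $0\le j,k<H$ and $W_j=W_k$. Since $\Pr(W_k=0)\le k^{-s/2}$ for $k\ge1$, we have $\mathbb EY\le H\Gamma$. So $Y\le4H\Gamma$ with probability at least $3/4$. By Cauchy–Schwarz, the number of distinct points is at least $H^2/Y$. A union bound finishes the proof. ∎

For the last lemma, an *embedded tree* of depth $0$ is a leaf. An embedded tree of depth $d\ge1$ is an internal node together with an embedded tree of depth $d-1$ somewhere below each of its edges. Each of its paths extends to a path of the original tree. So an embedded tree of an $\alpha$-tree is again an $\alpha$-tree. The following pigeonhole argument is standard; see Alon et al. (2019) for the binary case.

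**Lemma 12.** Colour the internal nodes of a tree with colours $1,\dots,k$. If all leaves have depth at least $d_1+\dots+d_k$, then for some $c$ there is an embedded tree of depth $d_c$ whose internal nodes all have colour $c$.

*Proof.* Induct on $\sum_cd_c$. The claim is trivial if some $d_c=0$. Otherwise let the root have colour $c$, and apply the induction hypothesis below each of its edges with $d_c$ lowered by one. If any application returns another colour, we are done. If all return colour $c$, join the resulting trees at the root. ∎
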